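# The Iterated-Logarithm Price in Every Order: Post-Hoc Thresholds Under Summable Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective predictor is calibrated by sorting items by confidence and choosing a threshold on the resulting risk–coverage curve. For conditionally independent losses, a band valid at all thresholds costs an iterated logarithm. When losses are dependent in time, sorting scatters each item's neighbours across the ranking, and theorems stated in arrival order no longer apply. We prove that two basic ones hold in every fixed order.

First, Rio's $L^2$ maximal inequality holds, up to a universal constant, for every rearrangement of a strongly mixing sequence in Rosenblatt's sense. Second, the law of the iterated logarithm holds for every rearrangement, with its exact constant and without stationarity, if the variables share a tail bound satisfying the Doukhan–Massart–Rio condition. For bounded variables this condition is summability of the mixing coefficients.

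Consequently, for bounded losses that mix at a prescribed rate given the covariates, a band of width $O(\sqrt{\ln\ln k/k})$ valid for every score exists if and only if the rate is summable. The form of the mixing assumption matters. Under a weaker one-item condition, which suffices for the maximal inequality in arrival order, sorting $n$ bounded variables costs a factor of exact worst-case order $\sqrt{\ln n}$.

## 1 Introduction

An operator who deploys a selective predictor looks at the calibration curve before deciding where to abstain. The reported risk certificate must therefore hold at every threshold at once. Anonymous (2026) obtains such a certificate by observing that sorting on covariates preserves conditional independence. The sorted loss sum is then a martingale, and uniformity over the prefix length $k$ costs a width of order $\sqrt{\ln\ln k/k}$.

Calibration losses are often dependent. A retrieval service degrades for an hour, or an annotator tires, and nearby items fail together. That paper allows dependence inside independent blocks named in advance, and it then sorts whole blocks. It leaves open whether the item-level curve can be certified at the same price when dependence merely fades with time.

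Sorting is the obstacle. In arrival order, Rio (1995a,b) proved a maximal inequality and, for stationary sequences, a law of the iterated logarithm under essentially optimal conditions. After sorting, two consecutive arrivals can have any two ranks. The sorted sequence need not be mixing, and the variance of its partial sums need not be monotone.

**What we do.** We prove both results for an arbitrary order. The proofs use time to separate events and rank to divide the variance. They never use a filtration in sorted order.

**What we found.** The iterated-logarithm constant depends on the order only through the variances of the prefix sums. This robustness depends on mixing between the past and the *whole* future. If the past is only assumed to predict each single future loss poorly, the maximal inequality still holds in arrival order, but sorting can turn the iterated logarithm into a full logarithm.

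**Contributions.**

1. Rio's maximal inequality in every order, for arbitrary marginals (Theorem 1), and almost sure convergence of the corresponding series in each order (Corollary 1).
2. An exact law of the iterated logarithm in every order, for nonstationary sequences with a common tail bound satisfying the Doukhan–Massart–Rio condition (Theorem 2).
3. A risk–coverage band under summable conditional mixing, a lower bound for each individual process, and the necessity of summability (Corollaries 2 and 3).
4. Matching $\sqrt{\ln n}$ bounds on the cost of sorting under the one-item condition (Theorem 3).

## 2 Setup

Items $i=1,\dots,n$ arrive with covariates $X_i$ and losses $\ell_i\in[0,1]$. We condition throughout on all covariates and tie-breakers. The permutation $\pi$ that sorts the items by decreasing score is then fixed. Write $\eta_i=\mathbb E\ell_i$ for the conditional risk, and
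$$\bar R_k=\frac1k\sum_{j\le k}\eta_{\pi(j)},\qquad \widehat R_k=\frac1k\sum_{j\le k}\ell_{\pi(j)}.$$

**Definition 1** (Uniform validity, after Anonymous, 2026). A data-dependent band $(U_k)$ is *$\delta$-valid from $k_0$* if $\Pr[\bar R_k\le U_k\text{ for all }k_0\le k\le n]\ge1-\delta$.

**Mixing.** A *rate* is a nonincreasing sequence $\alpha(0),\alpha(1),\dots$ in $[0,1]$ with $\alpha(0)=1$. A sequence $(\xi_i)$ *has rate $\alpha$* if, for all $t$ and all $k\ge1$,
$$|\Pr(E\cap F)-\Pr(E)\Pr(F)|\le\alpha(k)\quad\text{for }E\in\sigma(\xi_i:i\le t),\ F\in\sigma(\xi_i:i\ge t+k).$$
This is Rosenblatt's (1956) strong mixing coefficient. Subsequences kept in arrival order have the same rate, as do coordinatewise functions of the sequence. Put $\Lambda=\sum_{k\ge0}\alpha(k)$.

For example, suppose $\ell_i$ is a function of $X_i$ and a hidden state $E_i$. If $(E_i)$ has rate $\alpha$ and is independent of the covariates and tie-breakers, then the losses have conditional rate $\alpha$. The covariates themselves may be arbitrary.

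**The sorted sum.** Our theorems concern centred real variables $\xi_1,\xi_2,\dots$ of rate $\alpha$. An *order* is a deterministic list $\pi(1),\pi(2),\dots$ of distinct indices. Set
$$N_k=\sum_{j\le k}\xi_{\pi(j)},\qquad V_k=\operatorname{Var}N_k,\qquad L_k=\ln\ln k\quad(k\ge16).$$
In the application, $\xi_i=\eta_i-\ell_i$ and $N_k=k(\bar R_k-\widehat R_k)$. Finite sequences are padded with zeros when needed.

Let $Q_i(u)=\inf\{x\ge0:\Pr(|\xi_i|>x)\le u\}$ and $\alpha^{-1}(u)=\#\{k\ge0:\alpha(k)>u\}$. Rio's variance proxy is
$$v_i=\int_0^1\alpha^{-1}(u)Q_i(u)^2\,du=\sum_{k\ge0}\int_0^{\alpha(k)}Q_i(u)^2\,du .$$
If $\alpha(1)=0$, this is $\operatorname{Var}\xi_i$. If $|\xi_i|\le a_i$, it is at most $\Lambda a_i^2$. The letters $C,c$ denote positive universal constants that may change between occurrences.

## 3 Uniform bands and their price under dependence

### 3.1 The maximal inequality

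**Theorem 1** (Maximal inequality in every order). *Let $\xi_1,\dots,\xi_n$ be centred with rate $\alpha$. For every permutation $\pi$,*
$$\mathbb E\max_{k\le n}N_k^2\le C\sum_{i=1}^n v_i .$$

*Proof idea.* Let $W$ be the best constant in the corresponding tail bound. Cut the ranking into $K$ cells of equal variance proxy. A large fluctuation inside a cell requires either one short burst or two fluctuations separated in time. Bursts have a cost that does not involve $W$. Two fluctuations cost a squared probability, which gains a factor $1/K$ after summing over cells. This gives $W\le C+W/2$. See Appendices A.1 and A.2. □

**Corollary 1** (Rearranged series). *If $(\xi_i)$ is centred with rate $\alpha$ and $\sum_i v_i<\infty$, then for each order $\pi$ the series $\sum_j\xi_{\pi(j)}$ converges almost surely.*

Indeed, Theorem 1 applied to the tails of the series gives the Cauchy criterion. The exceptional null set may depend on $\pi$.

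### 3.2 The exact iterated logarithm

Assume that $Q_i\le Q$ for all $i$, where $Q$ is nonincreasing and
$$0<v:=\int_0^1\alpha^{-1}(u)Q(u)^2\,du<\infty. \tag{1}$$
This is the condition of Doukhan, Massart and Rio (1994). It implies $\Lambda<\infty$. For $|\xi_i|\le1$ we take $Q=1$, so that $v=\Lambda$.

**Theorem 2** (Iterated logarithm in every order). *Let $(\xi_i)$ be centred with rate $\alpha$ and satisfy (1). Let $\pi$ be any order and let $\epsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(i) For all $k\ge1$,*
$$|N_k|\le C\sqrt{\frac{vk}{\delta}\ln\frac{\log_2(16k)}{\delta}}.$$

*(ii) For all $k\ge k_0$, where $k_0$ depends only on $\epsilon,\delta,\alpha,Q$,*
$$N_k\le\sqrt{2V_kL_k}+\epsilon\sqrt{kL_k}.$$

*(iii) For some $k\in[k_0,k_1]$, where $k_0\ge16$ is arbitrary and $k_1$ depends only on $k_0,\epsilon,\delta,\alpha,Q$,*
$$N_k\ge\sqrt{2V_kL_k}-\epsilon\sqrt{kL_k}.$$

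*Consequently,*
$$\limsup_{k\to\infty}\frac{N_k-\sqrt{2V_kL_k}}{\sqrt{kL_k}}=0\quad\text{almost surely}. \tag{2}$$
*If $\liminf V_k/k>0$, then $\limsup N_k/\sqrt{2V_k\ln\ln k}=1$ almost surely.*

*Proof idea.* Counting excursions in time upgrades Theorem 1 to a tail bound, which gives (i). The usual proof of a lower bound such as (iii) uses successive epochs that are separated in time. Here the epochs are interleaved. We instead compare many epochs with independent Gaussians in one Lindeberg argument. Dependence at lag $m$ matters mainly to epochs whose fluctuations have size about $m$, so the total error does not grow with the number of epochs. See Appendices A.3–A.5. □

The form (2) allows degenerate variances, which sorting can create. Take $\xi_{2i}=-\xi_{2i-1}$ with independent pairs. Listing a long run of odd items and then their partners makes $V_k$ grow to order $k$ and return to zero, and this can be repeated forever.

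### 3.3 The band and its necessity

Define
$$\psi(p)=\sum_{j\in\mathbb Z}\min\{p(1-p),\alpha(|j|)\}.$$

**Corollary 2** (Uniform risk–coverage band). *Suppose the losses have conditional rate $\alpha$ with $\Lambda<\infty$. For $\epsilon,\delta\in(0,1)$ there is $k_0=k_0(\epsilon,\delta,\alpha)$ such that, for every score and every $n$, the band*
$$U_k=\sup\Big\{p\in[0,1]:\ p\le\widehat R_k+\big(\sqrt{2\psi(p)}+\epsilon\big)\sqrt{L_k/k}\Big\}$$
*is $\delta$-valid from $k_0$.*

The formula uses neither block labels nor arrival times. It is enough that the losses have rate $\alpha$ in some order, which may be unknown. Under independence $\psi(p)=p(1-p)$, which matches the constant in the lower bound of Anonymous (2026). Theorem 2(i) gives a wider band that is valid from $k=1$ and needs only $\Lambda$.

**Corollary 3** (Necessity). *Let $\delta<1/2$, $\epsilon\in(0,1)$ and $k_0\ge16$.*

*(a) Suppose the losses have conditional rate $\alpha$ with $\Lambda<\infty$, and $n\ge k_1(k_0,\epsilon,\delta,\alpha)$. For any band that is $\delta$-valid from $k_0$, with probability at least $1-2\delta$ some $k\in[k_0,k_1]$ satisfies*
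$$U_k-\widehat R_k\ge\big(\sqrt{2V_k/k}-\epsilon\big)\sqrt{L_k/k}.$$

*(b) Suppose $\Lambda=\infty$, and let $A<\infty$. No band with $U_k-\widehat R_k\le A\sqrt{L_k/k}$ for $k\ge k_0$ is $\delta$-valid from $k_0$ for all $n$, all scores and all binary losses of rate $\alpha$.*

Both corollaries are proved in Appendix A.6.

### 3.4 When sorting costs a logarithm

In arrival order, the maximal inequality needs much less than strong mixing. Let $\mathcal F_t=\sigma(\xi_i:i\le t)$, which is trivial for $t\le0$, and put
$$\theta(k)=\max_i\mathbb E\big|\mathbb E[\xi_i\mid\mathcal F_{i-k}]\big|,\qquad\Theta=1+\sum_{k\ge1}\theta(k).$$
If $|\xi_i|\le1$, the partial sums in arrival order have expected squared maximum at most $C\Theta n$ (Dedecker and Rio, 2000). This statement does not survive sorting.

**Theorem 3** (The one-item condition).

*(a) If $\xi_1,\dots,\xi_n$ are centred and $|\xi_i|\le1$, then in every order*
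$$\mathbb E\max_k|N_k|\le2\sqrt{\Theta n\ln(2n)}.$$

*(b) For all large $n$ there are centred $\pm1$ variables with $\Theta\le2$, and an order, such that*
$$\Pr\big[\max_kN_k\ge c\sqrt{n\ln n}\big]\ge1/3.$$

*Proof idea.* Part (a) follows by smoothing the maximum. For (b), we plant about $\ln n$ bursts with fair signs and let each sign determine the rank of the next burst, as in binary search. No sign can be predicted, yet sorting gathers the positive bursts together. See Appendix A.7. □

## 4 Related work

The closest results are Rio's maximal inequality (1995a; 2017, Theorem 3.1) and his law of the iterated logarithm for stationary sequences under (1) (1995b). Both concern arrival order. The latter extends Hartman and Wintner (1941), and it also has a functional form that we do not address.

Some bounds in arbitrary order follow from classical tools. Under the hypothesis of Theorem 1, the Rademacher–Menshov argument loses a factor $\ln^2 n$ (see Kashin and Saakyan, 1989). Moment bounds of order greater than two remove this loss (Móricz, 1976), but they require stronger tail and mixing assumptions. Scholze and Steland (2024) follow that route for nonstationary empirical processes. Utev and Peligrad (2003) prove maximal inequalities under a different hypothesis, on maximal correlations between interlaced index sets. Fukuyama (2009) shows that permutations can change iterated-logarithm constants for lacunary sequences. We know of no earlier result that gives Theorem 1, or the exact law (2), in every order under Rio's conditions.

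Confidence sequences (Howard et al., 2021), including recent asymptotic versions for nonstationary time series (Ge and Liu, 2026), are uniform over time. Limit theorems for stationary empirical processes (Rio, 2017; Dedecker, Merlevède and Rio, 2013) are uniform over thresholds but use a common marginal law. In our setting each item has its own fixed score and its own risk.

The proofs borrow several ideas. Lemma 1 adapts the first-passage argument of Hoffmann-Jørgensen (1974), and Bücher (2015) uses a similar gap for Ottaviani's inequality under strong mixing. Lemma 2 has the form of Rio's Fuk–Nagaev inequality (2017, Chapter 6). Lemma 3 builds on Rio's (1995c) Lindeberg method. The binary search in Theorem 3 is the mechanism behind divergent rearrangements of Haar series (see Kashin and Saakyan, 1989) and mistake bounds for thresholds (Littlestone, 1988).

## 5 Discussion

The iterated-logarithm price of choosing a threshold does not depend on the sorted sum being a martingale. Within strong mixing classes of bounded losses, it holds exactly when the rate is summable. Theorem 3 shows why this needed proof: a dependence condition can give the maximal inequality in time and fail to give it in rank.

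**Limitations.** The order must not depend on the losses. Mixing is assumed conditionally on the covariates, which need not follow from mixing of the pairs $(X_i,\ell_i)$. The bands concern realized risk and require a known bound on the rate. The constants are large and $k_0$ is not optimized, so we make no claim about tightness at practical sample sizes and report no experiments. We do not know whether mixing between the past and *pairs* of future items suffices for Theorem 1.

## A Proofs

We use two published facts about sequences of rate $\alpha$.

**Covariance inequality** (Ibragimov, 1962). If $U$ is $\mathcal F_t$-measurable and $U'$ is measurable with respect to $\sigma(\xi_i:i\ge t+k)$, then
$$|\operatorname{Cov}(U,U')|\le4\alpha(k)\|U\|_\infty\|U'\|_\infty. \tag{3}$$

**Maximal inequality in arrival order** (Rio, 2017, Theorem 3.1). For centred variables,
$$\mathbb E\max_{t\le n}\Big(\sum_{i\le t}\xi_i\Big)^2\le C\sum_{i\le n}v_i. \tag{4}$$
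Rio normalizes $\alpha$ differently, which affects only $C$.

We extend quantile functions by $Q(1)=0$ and $Q(0)=Q(0+)$, and we set $0\cdot\infty=0$. Every nonnegative nonincreasing sequence $a$ satisfies
$$\sum_{m=1,2,4,\dots}m\,a(\lfloor m/2\rfloor)\le4\sum_{k\ge0}a(k). \tag{5}$$

Let $P_k=\{\pi(1),\dots,\pi(k)\}$. For an interval $J$ of arrival times, define
$$T(J)=\max_{\text{intervals }J'\subseteq J}\ \max_k\Big|\sum_{i\in J'\cap P_k}\xi_i\Big|,\qquad T=T(\{1,\dots,n\}).$$
The quantity $T(J)$ depends only on the variables in $J$ and is at most $\sum_{i\in J}|\xi_i|$. It is monotone in $J$ and subadditive over adjacent intervals. Also $\max_k|N_k|\le T$.

### A.1 Two fluctuations or one burst

**Lemma 1.** *There is a nonincreasing function $\mu$ with $\int_0^\infty2x\mu(x)\,dx\le192\sum_iv_i$ such that, for all $x>0$,*
$$\Pr(T>3x)\le\Pr(T>x)^2+\mu(x).$$
*In particular, $\mu(x)\le192\sum_iv_i/x^2$.*

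*Proof.* Pad $n$ to a power of two. For each dyadic time interval $B$, put
$$u_B=\alpha(\lfloor|B|/2\rfloor),\qquad q_B=\sum_{i\in B}Q_i(u_B),\qquad Y_B=\sum_{i\in B}\big(|\xi_i|-Q_i(u_B)\big)_+ .$$
Define
$$\mu(x)=\sum_B\Big(2u_B\mathbf 1\{q_B>x/4\}+\Pr(Y_B>x/4)\Big).$$
By Cauchy–Schwarz, both $u_Bq_B^2$ and $\mathbb EY_B^2$ are at most $|B|\sum_{i\in B}\int_0^{u_B}Q_i^2$. Hence, by (5),
$$\int_0^\infty2x\mu(x)\,dx=16\sum_B\big(2u_Bq_B^2+\mathbb EY_B^2\big)\le192\sum_iv_i .$$

Fix $x$. Singletons have $q_B=0$, so the maximal dyadic intervals with $q_B\le x/4$ partition time. Call them $B_1,B_2,\dots$ in arrival order. If there is more than one, the parent $B$ of each $B_b$ has $q_B>x/4$ and $u_B=\alpha(|B_b|)$. A parent has two children, so
$$\sum_{b\ge2}\alpha(|B_b|)\le\sum_B2u_B\mathbf 1\{q_B>x/4\}.$$

Outside an event of probability at most $\sum_B\Pr(Y_B>x/4)$, every window has $T(B_b)\le x/2$. Let $E_b$ be the event that $b$ is the first index with $T(B_1\cup\dots\cup B_b)>x$. Let $F_b$ be the event that $T(B_{b+2}\cup B_{b+3}\cup\cdots)>x$.

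If every window has $T(B_b)\le x/2$ and $T>3x$, subadditivity shows that $E_b\cap F_b$ occurs for some $b$. The window $B_{b+1}$ separates these two events, so
$$\Pr(E_b\cap F_b)\le\Pr(E_b)\Pr(T>x)+\alpha(|B_{b+1}|).$$
Sum over $b$, using $\sum_b\Pr(E_b)=\Pr(T>x)$. □

### A.2 Proof of Theorem 1

Assume $0<\sum_iv_i<\infty$, since the other cases are trivial. For a set $I$ of items, let $v(I)=\sum_{i\in I}v_i$, and let $T_I$ be $T$ computed for the sequence $\xi_i\mathbf 1\{i\in I\}$. Put
$$W=\sup_{I:\,v(I)>0}\ \sup_{x>0}\ \frac{x^2\Pr(T_I>x)}{v(I)}.$$
This is finite, because $\mathbb ET_I^2\le n\,v(I)$.

Fix $I$ and take $K=1024$. For $0\le a\le K$, let $k_a$ be the least $k\ge0$ with $v(I\cap P_k)\ge a\,v(I)/K$. Let $I_a$ consist of the items of $I$ whose ranks lie strictly between $k_{a-1}$ and $k_a$. Then $v(I_a)\le v(I)/K$. Items of $I$ ranked after $k_K$ vanish almost surely. Therefore
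$$T_I\le\max_{1\le a\le K}G_a+\max_{1\le a\le K}T_{I_a},\qquad G_a=\max_{\text{intervals }J}\Big|\sum_{i\in J\cap I\cap P_{k_a}}\xi_i\Big| .$$

Each $G_a$ concerns a fixed set of items in arrival order, so (4) gives $\Pr(G_a>x)\le Cv(I)/x^2$. Apply Lemma 1 to each $I_a$, and then the definition of $W$:
$$\Pr(T_I>4x)\le\frac{(CK+192)\,v(I)}{x^2}+K\Big(\frac{Wv(I)}{Kx^2}\Big)^2 .$$
If $Wv(I)\le32x^2$, this yields
$$\frac{(4x)^2\Pr(T_I>4x)}{v(I)}\le16(CK+192)+\frac W2 .$$
If $Wv(I)>32x^2$, the left side is less than $W/2$ because probabilities are at most one. Taking suprema gives $W\le32(CK+192)$.

Finally, write $\bar v=\sum_iv_i$ and integrate Lemma 1:
$$\mathbb ET^2\le9\int_0^\infty2x\Big(\min\{1,W\bar v/x^2\}^2+\mu(x)\Big)dx\le9(2W+192)\,\bar v.$$
Thus, for a universal constant $C_0$,
$$\mathbb ET^2\le C_0\sum_iv_i. \tag{6}$$
This proves the theorem. □

### A.3 A tail bound, and proof of Theorem 2(i)

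Assume (1). Put $M=\alpha^{-1}Q$ and $H(y)=\int_0^1Q\,\mathbf 1\{M>y\}$. If $y_{j+1}\ge qy_j>0$ with $q>1$, summing a geometric series gives
$$\sum_{j\ge j_0}y_jH(y_j)\le\frac q{q-1}\int_0^1MQ\,\mathbf 1\{M>y_{j_0}\}. \tag{7}$$
The last integral is at most $v$, and it tends to zero as $y_{j_0}\to\infty$.

**Lemma 2.** *Assume (1). There is a universal $C_1$ such that, for any $n$ of the items in any order, any $r\ge1$ and any $y\ge\sqrt{vn/r}$,*
$$\Pr(T>C_1ry)\le e^{-r}+\frac{3nH(y)}{ry}.$$

*Proof.* Relabel the items $1,\dots,n$ in arrival order.

*Step 1: the window length.* Let $m\ge1$ be the least integer with $mQ(\alpha(m))>y$, and put $\tau=y/m$. Such an integer exists because $Q\not\equiv0$ and $\alpha(m)\to0$.

For $u<\alpha(m)$ we have $Q(u)>\tau$ and $M(u)>y$. Minimality gives $Q(\alpha(m-1))\le2\tau$. Thus $Q(u)>2\tau$ implies $u<\alpha(m-1)$, and again $M(u)>y$. It follows that
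$$\frac{\alpha(m)}m\le\frac{H(y)}y,\qquad \mathbb E(|\xi_i|-2\tau)_+\le H(y). \tag{8}$$

Cut time into consecutive windows $B_1,B_2,\dots$ of length $m$, the last possibly shorter. Put $Y=\sum_i(|\xi_i|-2\tau)_+$. Each $T(B_b)$ is at most $2y$ plus that window's contribution to $Y$.

*Step 2: rounds.* Let $x=\sqrt{10C_0}\,y$. A round starts at some window and adds consecutive windows. It stops when their union has $T>x$, or has more than $n/r$ items, or reaches the end. The first round starts at $B_1$. After each round we skip one window and start again. If there are $\nu$ rounds, subadditivity gives
$$T\le\nu(x+4y)+Y. \tag{9}$$

Let $J_b$ be the longest union of consecutive windows starting at $B_b$ that has at most $n/r$ items. It may be empty. Let $F_b=\{T(J_b)>x\}$. By (6), $\Pr(F_b)\le1/10$.

Call a round starting at $B_b$ an *alarm* if $F_b$ occurs. This is determined by the time the round stops. Every other round contains more than $n/r$ items or is the last. So if there are $A$ alarms, then $\nu\le A+2r$.

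*Step 3: counting alarms.* Let $\mathcal G_b$ be generated by the first $b$ windows, and set
$$D=\sum_{b\ge3}\big|\Pr(F_b\mid\mathcal G_{b-2})-\Pr(F_b)\big| .$$
Each summand has mean at most $2\alpha(m)$. By (8), $\mathbb ED\le2nH(y)/y$ and $\mathbb EY\le nH(y)$.

Let $p_s$ be the conditional probability that round $s$ is an alarm, given everything up to the end of round $s-1$. Rounds end at stopping times for $(\mathcal G_b)$, and a round starting at $B_b$ follows one ending at $B_{b-2}$. Hence $\sum_{s\le\nu}p_s\le\nu/10+D$.

Since $1+(e-1)p\le e^{2p}$, successive conditioning gives $\mathbb E\exp(A-2\sum_sp_s)\le1$. By Markov's inequality, outside an event of probability at most $e^{-r}+3nH(y)/(ry)$,
$$A\le r+\nu/5+2D,\qquad D\le r,\qquad Y\le ry .$$
Then $\nu\le5r+\nu/5$, so $\nu\le7r$. Now (9) proves the lemma. □

*Proof of Theorem 2(i).* For $j\ge0$, apply Lemma 2 to the first $2^j$ items of the order, with
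$$r_j=\ln\frac{(j+2)(j+3)}\delta,\qquad y_j=6\sqrt{\frac{v2^j}{\delta r_j}} .$$
We have $\sum_je^{-r_j}=\delta/2$. Also $r_{j+1}/r_j\le1+\ln2/\ln6$, so $y_{j+1}\ge1.2\,y_j$. By (7), the remaining failure probabilities sum to
$$\frac\delta{12v}\sum_jy_jH(y_j)\le\frac\delta2 .$$
For given $k$, take $j=\lceil\log_2k\rceil$. The bound $|N_k|\le C_1r_jy_j$ then gives (i). □

### A.4 Gaussian comparison across scales

For $w>0$, put
$$\Delta(w)=\sum_{m=1,2,4,\dots}m\,\alpha(\lfloor m/2\rfloor)\min\{mw,(mw)^{-1}\}.$$
If $w_{j+1}\le qw_j$ with $q<1$, then (5) gives
$$\sum_j\Delta(w_j)\le\frac{8\Lambda}{1-q}. \tag{10}$$
This bound does not depend on the number of scales.

**Lemma 3.** *Suppose $|\xi_i|\le1$ and $\Lambda<\infty$. For each $\epsilon\in(0,1)$ there is $n_*=n_*(\epsilon,\alpha)$ with the following property.*

*Let $r\ge1$, $\rho\ge2$, $n_1\ge n_*$ and $n_{j+1}\ge\rho^2n_j$. Let $I_1,\dots,I_d$ be disjoint sets of items with $|I_j|\le n_j$. Put $Z_j=\sum_{i\in I_j}\xi_i$ and $w_j=(n_jr)^{-1/2}$. Let $g_1,\dots,g_d$ be independent standard normals, independent of $(\xi_i)$.*

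*Then there are $\sigma_j\ge0$ with $0\le\sigma_j^2-\operatorname{Var}Z_j\le2\epsilon^2n_j$ such that*
$$\Big|\mathbb E\prod_j\phi_j\big(w_j(Z_j+\epsilon\sqrt{n_j}\,g_j)\big)-\prod_j\mathbb E\phi_j(w_j\sigma_jg_j)\Big|\le\frac{C\kappa^4}r\Big(\sum_j\Delta(w_j)+\frac{\Lambda(d-1)}\rho\Big)$$
*for all smooth $\phi_j:\mathbb R\to[0,1]$ whose first four derivatives are bounded by $\kappa\ge1$.*

*Proof.* Relabel $\bigcup_jI_j$ as $1,\dots,n$ in arrival order. Let $j(i)$ be the group of item $i$. Put
$$\omega_i=w_{j(i)},\qquad\Omega(l,t)=\sum_{l\le i\le t}\omega_i,\qquad c_{it}=\mathbb E\xi_i\xi_t,$$
with $\omega_i=0$ outside $1,\dots,n$. Let $s(t)$ be the largest $s\ge1$ with $\Omega(s,t)>1$, or $0$ if there is none. Then $s(t)<t$ and $\Omega(s(t)+1,t)\le1$. If $s(t)>0$, then $t-s(t)>\sqrt{n_1}-1$.

*Step 1: variances.* Define
$$a_t=c_{tt}+2\sum_{i\in I_{j(t)},\ s(t)<i<t}c_{it},\qquad\Gamma_j(t)=\epsilon^2n_j+\sum_{t'\in I_j,\ t'>t}a_{t'} .$$
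Compare the last sum with the variance of $\sum_{i\in I_j,\,i>t}\xi_i$. They differ only through pairs that straddle $t$ and pairs at distance more than $\sqrt{n_1}-1$. By (3), the difference is at most
$$8\sum_{k\ge1}\min(k,n_j)\alpha(k)+8n_j\sum_{k>\sqrt{n_1}-1}\alpha(k).$$
Choose $n_*\ge\Lambda^4$ so large that this is at most $\epsilon^2n_j$. Then $\Gamma_j(t)\ge0$ for all $t$, and $\sigma_j^2=\Gamma_j(0)$ lies in the stated range.

*Step 2: one replacement.* Let $e_1,\dots,e_d$ be the coordinate vectors, and put
$$S_t=\sum_{i\le t}\omega_i\xi_ie_{j(i)},\qquad h_t(x)=\prod_j\mathbb E\phi_j\Big(x_j+w_j\sqrt{\Gamma_j(t)}\,g_j\Big).$$
We must bound $|\mathbb Eh_n(S_n)-h_0(0)|$. All partial derivatives of $h_t$ of order at most four are bounded by $\kappa^4$. Below, $O(\cdot)$ hides a factor $C\kappa^4$.

Fix $t$, and write $j=j(t)$, $s=s(t)$ and $f=h_t$. Subscripts on $f$ denote partial derivatives. We have $|a_t|\le8\Lambda$ and $\omega_t\le\Lambda^{-2}$, so $\omega_t^4a_t^2\le64\omega_t^3$. The heat equation and Taylor's formula give
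$$h_{t-1}-h_t=\tfrac12\omega_t^2a_tf_{jj}+O(\omega_t^3), \tag{11}$$
$$f(S_t)-f(S_{t-1})=\omega_t\xi_tf_j(S_{t-1})+\tfrac12\omega_t^2\xi_t^2f_{jj}(S_{t-1})+O(\omega_t^3). \tag{12}$$

Write $f_j(S_{t-1})$ as $f_j(S_s)$ plus its increments at the times $s<i<t$. By (3), the contributions to $\mathbb E[\xi_tf_j(S_{t-1})]$ are as follows.

- The term $f_j(S_s)$ contributes $O(\alpha(t-s)\mathbf 1_{s>0})$.
- An increment with $j(i)\ne j$ contributes $O(\omega_i\alpha(t-i))$.
- An increment with $j(i)=j$ contributes $\omega_i\mathbb E[\xi_i\xi_tf_{jj}(S_{i-1})]+O(\omega_i^2\alpha(t-i))$.

Put $\tilde\alpha(k)=\alpha(\lceil k/2\rceil)\ge\alpha(k)$. If $l<i\le t$ and $U$ is $\mathcal F_l$-measurable, then
$$|\operatorname{Cov}(U,\xi_i\xi_t)|\le8\|U\|_\infty\,\tilde\alpha(t-l).$$
To see this, note that the covariance also equals $\operatorname{Cov}((U-\mathbb EU)\xi_i,\xi_t)$, and apply (3) across the larger of the two gaps.

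For $s<i\le t$, apply this bound to $f_{jj}(S_s)$ and to each increment of $f_{jj}$ up to time $i-1$. Then replace $\mathbb Ef_{jj}(S_{i-1})$ by $\mathbb Ef_{jj}(S_{t-1})$. This gives
$$\mathbb E[\xi_i\xi_tf_{jj}(S_{i-1})]=c_{it}\,\mathbb Ef_{jj}(S_{t-1})+O\Big(\tilde\alpha(t-s)\mathbf 1_{s>0}+\sum_{s<l<i}\omega_l\tilde\alpha(t-l)+\alpha(t-i)\Omega(i,t)\Big).$$

Substitute these estimates into the expectation of (12). The main terms add up to $\frac12\omega_t^2a_t\mathbb Ef_{jj}(S_{t-1})$, which cancels against (11). Using $\Omega(s+1,t)\le1$, we obtain
$$\mathbb Eh_t(S_t)-\mathbb Eh_{t-1}(S_{t-1})=O\Big(b_t+\sum_{i<t,\ j(i)\ne j(t)}\omega_i\omega_t\alpha(t-i)\Big), \tag{13}$$
where
$$b_t=\omega_t\Big(\tilde\alpha(t-s)\mathbf 1_{s>0}+\sum_{s<l\le t}\omega_l\,\Omega(l,t)\,\tilde\alpha(t-l)\Big).$$

*Step 3: summing the errors.* Summed over $t$, the cross-group terms in (13) are at most
$$2\Lambda\sum_{j<j'}n_jw_jw_{j'}\le\frac{4\Lambda(d-1)}{r\rho}.$$

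In $b_t$, group the indices $l$ according to the power of two $m$ with $m\le t-l+1<2m$. For these indices $\tilde\alpha(t-l)\le\alpha(\lfloor m/2\rfloor)$. Treat the term with $s>0$ in the same way, using $\Omega(s,t)>1$. This gives
$$b_t\le2\omega_t\sum_{m=1,2,4,\dots}\alpha(\lfloor m/2\rfloor)\min\{1,\Omega(t-2m+1,t)\}^2 .$$

Fix $m$. Cover time by intervals $B$ of length $4m$ at spacing $2m$. Each window $[t-2m+1,t]$ lies in one of them, and each index lies in two. With $\chi(x)=\min(x,x^3)$,
$$\sum_t\omega_t\min\{1,\Omega(t-2m+1,t)\}^2\le\sum_B\chi\Big(\sum_{i\in B}\omega_i\Big)\le C\sum_i\min\{\omega_i,m^2\omega_i^3\}.$$
For the last step, let $x$ be the sum of the weights in $B$ exceeding $1/m$, and let $x'$ be the sum of the others. Then $\chi(x+x')\le8(x+x'^3)$. By Hölder's inequality, $x'^3$ is at most $(4m)^2$ times the sum of the cubes of those other weights.

Since $|I_j|w_j^2\le1/r$, summing over $m$ gives $\sum_tb_t\le(C/r)\sum_j\Delta(w_j)$. Summing (13) over $t$ completes the proof. □

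### A.5 Proof of Theorem 2(ii) and (iii)

Suppose first that $|\xi_i|\le1$, and take $Q=1$. By (3), a sum of $k$ items has variance at most $8\Lambda k$. It suffices to prove both claims with $C\epsilon\sqrt\Lambda$ in place of $\epsilon$. Every estimate below depends on the process only through $\alpha$.

**Upper bound.** Let $t_j=\lceil(1+\epsilon^2)^j\rceil$, with $j$ large. Write $t=t_j$, $r=L_t$ and $w=(tr)^{-1/2}$. Apply Lemma 3 with $d=1$, $I_1=P_t$ and $n_1=t$.

Put $x=(1+\epsilon)\sqrt{2\sigma_1^2/t}$. Take $\phi_1=0$ on $(-\infty,x]$ and $\phi_1=1$ on $[x+\epsilon,\infty)$, with derivative bounds depending only on $\epsilon$. Then $\mathbb E\phi_1(w\sigma_1g_1)\le e^{-(1+\epsilon)r}$. Also $|w\epsilon\sqrt t\,g_1|\le2\epsilon$ outside an event of probability at most $2e^{-2r}$. Hence
$$\Pr\big(N_t>\sqrt{2V_tL_t}+C\epsilon\sqrt{\Lambda tL_t}\big)\le3(\ln t)^{-1-\epsilon}+C_\epsilon\,\Delta(w)/L_t,$$
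where $C_\epsilon$ depends only on $\epsilon$. The weights $w$ decrease geometrically in $j$. By (10), the sum of these probabilities over $j\ge j_0$ tends to zero as $j_0\to\infty$.

At most $2\epsilon^2t_j$ items have ranks in $(t_j,t_{j+1}]$. Apply Lemma 2 to them, with $r=2L_{t_j}$ and $y_j=\epsilon\sqrt{\Lambda t_j/L_{t_j}}$:
$$\Pr\Big(\max_{t_j\le k\le t_{j+1}}|N_k-N_{t_j}|>2C_1\epsilon\sqrt{\Lambda t_jL_{t_j}}\Big)\le(\ln t_j)^{-2}+\frac3\Lambda y_jH(y_j).$$
The $y_j$ eventually grow geometrically. By (7), the sum over $j\ge j_0$ again tends to zero. Finally, $|\sqrt{V_k}-\sqrt{V_{t_j}}|\le4\epsilon\sqrt{\Lambda t_j}$ in this range of $k$. This proves (ii).

**Lower bound.** Let $d$ be large. Put $r=\ln d$, $\rho=d$ and $n_j=d^{2(d+j)}$ for $0\le j\le d$. Then $L_{n_j}/r\to1$ uniformly in $j$ as $d\to\infty$. Apply Lemma 3 with $I_j=P_{n_j}\setminus P_{n_{j-1}}$.

Put $x_j=(1-\epsilon)\sqrt{2\sigma_j^2/n_j}$. Take $\phi_j=1$ on $(-\infty,x_j-\epsilon]$ and $\phi_j=0$ on $[x_j,\infty)$. The Gaussian product is at most
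$$\Big(1-\Pr\big(g_1\ge(1-\epsilon)\sqrt{2\ln d}\big)\Big)^d,$$
which tends to zero. By (10), the error in Lemma 3 is at most $C_\epsilon\Lambda/\ln d$. Also $\max_j|g_j|\le2\sqrt r$ outside an event of probability at most $2/d$. So with probability tending to one, some $j$ satisfies
$$Z_j\ge(1-\epsilon)\sqrt{2r\operatorname{Var}Z_j}-3\epsilon\sqrt{n_jr}.$$

Now $N_{n_j}=Z_j+N_{n_{j-1}}$ and $V_{n_{j-1}}\le8\Lambda n_j/d^2$. By Chebyshev's inequality, $|N_{n_{j-1}}|\le\sqrt{n_j}$ for all $j$ outside an event of probability at most $8\Lambda/d$. Also $|\sqrt{V_{n_j}}-\sqrt{\operatorname{Var}Z_j}|\le\sqrt{8\Lambda n_j}/d$. For $d$ large enough, in particular with $n_1\ge k_0$, this proves (iii) with $k_1=d^{4d}$.

**Unbounded variables.** Clip $\xi_i$ to $[-b,b]$ and centre the result to get $\xi_i'$. The remainder $\xi_i''=\xi_i-\xi_i'$ has rate $\alpha$, and its quantile function is bounded by
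$$Q''=(Q-b)_++\int_0^1(Q-b)_+ .$$
By (1) and dominated convergence, $v''=\int_0^1\alpha^{-1}Q''^2$ tends to zero as $b\to\infty$.

Increase $k_0$ so that $\ln(\log_2(16k)/\delta)\le2L_k$ for $k\ge k_0$. Part (i) and Theorem 1 allow us to choose $b=b(\epsilon,\delta,\alpha,Q)$ so that, with probability at least $1-\delta$,
$$|N_k''|\le\epsilon\sqrt{kL_k}\quad\text{and}\quad\big|\sqrt{V_k}-\sqrt{V_k'}\big|\le\epsilon\sqrt k\qquad\text{for all }k\ge k_0 .$$
Apply the bounded case to $\xi_i'/(2b)$ and rename $\epsilon$ and $\delta$. This proves (ii) and (iii) in general.

Since $\epsilon$ and $\delta$ are arbitrary, and $k_0$ is arbitrary in (iii), equation (2) follows. □

### A.6 Proofs of Corollaries 2 and 3

For $[0,1]$-valued losses, (3) applied to $\ell_i-\frac12$ gives $\operatorname{Cov}(\ell_i,\ell_{i'})\le\alpha(|i-i'|)$. Also
$$\operatorname{Cov}(\ell_i,\ell_{i'})\le\mathbb E(\ell_i-\eta_i)_+\le\eta_i(1-\eta_i).$$
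Since $\psi$ is concave, $V_k\le\sum_{i\in P_k}\psi(\eta_i)\le k\psi(\bar R_k)$. On the event of Theorem 2(ii), the value $p=\bar R_k$ therefore belongs to the set defining $U_k$. This proves Corollary 2.

For Corollary 3(a), note that $U_k-\widehat R_k\ge N_k/k$ on the validity event. Intersect that event with the event of Theorem 2(iii).

For Corollary 3(b), fix $h\ge1$. Give each dyadic time interval of length at most $2^h$ an independent fair bit. Mark all singletons. Independently mark each interval of length $2^j$, $1\le j\le h$, with probability $p_j$, where
$$1-\prod_{i=j}^h(1-p_i)=\alpha(2^j)/2 .$$
Such probabilities exist because $\alpha$ is nonincreasing. Let $\ell_i$ be the bit of the largest marked interval containing $i$.

Let $G$ be the event that a marked interval contains both $t$ and $t+k$. Then $\Pr(G)\le\alpha(k)/2$. Given $G^c$, the losses up to $t$ and the losses from $t+k$ on are independent. Conditioning on $\mathbf 1_G$ bounds the covariance of a past event and a future event by $\frac14\Pr(G)+\Pr(G)\le\alpha(k)$. So the losses have rate $\alpha$. They also have the summable rate $\alpha(k)\mathbf 1\{k<2^h\}$.

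Two items whose smallest common dyadic interval has length $2^j\le2^h$ have covariance $\alpha(2^j)/8$. For a score that lists the items in arrival order,
$$\lim_{k\to\infty}\frac{V_k}k=\frac14+\frac1{16}\sum_{j=1}^h2^j\alpha(2^j)\ge\frac1{16}\sum_{k<2^{h+1}}\alpha(k).$$
If $\Lambda=\infty$, this limit exceeds $(A+1)^2$ for large $h$. Part (a), applied with the summable rate and a sufficiently large starting index, then contradicts the assumed width. □

### A.7 Proof of Theorem 3

**(a)** For $\lambda>0$ and $x\in\mathbb R^n$, put
$$F(x)=\frac1\lambda\ln\sum_{k\le n}\ \sum_{z=\pm1}\exp\Big(\lambda z\sum_{i\in P_k}x_i\Big).$$
Each second partial derivative of $F$ is $\lambda$ times a covariance of two $[-1,1]$-valued variables, so it is at most $\lambda$ in absolute value. Let $\xi^t=(\xi_1,\dots,\xi_t,0,\dots,0)$. Then
$$F(\xi^t)-F(\xi^{t-1})\le\xi_t\,\partial_tF(\xi^{t-1})+\lambda/2 .$$
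Write $\partial_tF(\xi^{t-1})$ as a constant plus its increments at the times $i<t$. The increment at time $i$ is $\mathcal F_i$-measurable and bounded by $\lambda$, so its product with $\xi_t$ has mean at most $\lambda\theta(t-i)$. Hence
$$\mathbb E\max_k|N_k|\le\mathbb EF(\xi^n)\le\frac{\ln(2n)}\lambda+\lambda n\Theta .$$
Optimizing over $\lambda$ gives (a).

**(b)** Let $h$ be the largest integer with $h4^{h+1}\le n$. Put $m=2^{h+1}$ and $n_0=hm^2$, so that $n_0\ge n/8$ and $h\ge c\ln n$. The items after time $n_0$ are independent signs and are ranked last.

*Construction.* Divide the first $n_0$ times into $h$ consecutive stages. Each stage consists of $m$ consecutive blocks of $m$ items, and the blocks are labelled by positions $p\in\mathbb Z_m$. The order lists items by position $0,\dots,m-1$, breaking ties by time.

Take independent fair signs $z_1,\dots,z_h$ and an independent uniform $p_1\in\mathbb Z_m$. Put
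$$p_{s+1}=p_s+z_s2^{h-s}\pmod m .$$
In stage $s$, every item of the block at position $p_s$ equals $z_s$. Every other item is an independent fair sign.

*Dependence.* An item $i$ in stage $s$ at position $p$ can be written
$$\xi_i=z_s\mathbf 1\{p_s=p\}+\zeta_i\mathbf 1\{p_s\ne p\},$$
where $\zeta_i$ is a fresh sign. The second term has conditional mean zero given the earlier items. The first has $L^1$ norm $1/m$, so $\theta(k)\le1/m$ for all $k\ge1$.

On the event $\{p_s=p\}$, the items before this block do not involve $z_s$, and the event itself does not involve $z_s$. Hence $\theta(k)=0$ for $k\ge m$. Therefore $\Theta\le2$.

*Deviation.* Modulo $m$, the difference $p_{h+1}-p_s$ equals $\sum_{s'\ge s}z_{s'}2^{h-s'}$. This integer has sign $z_s$ and absolute value less than $m/2$. So the arc
$$\{p_{h+1}-1,\dots,p_{h+1}-(m/2-1)\}\subset\mathbb Z_m$$
contains $p_s$ exactly when $z_s=1$.

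Let $X$ be the sum of all items whose positions lie in this arc. Given $p_1$ and the $z_s$, it equals $m\,\#\{s:z_s=1\}$ plus a sum of at most $n_0$ independent fair signs. Thus $\mathbb EX=mh/2$ and $\operatorname{Var}X\le\frac54hm^2$. By Chebyshev's inequality, $X\ge mh/4$ with probability at least $1-20/h$.

Among the first $n_0$ ranks, an arc of positions is an interval or the complement of an interval. So $X\le3\max_k|N_k|$. With probability tending to one,
$$\max_k|N_k|\ge\frac{mh}{12}=\frac{\sqrt{n_0h}}{12}\ge c\sqrt{n\ln n}.$$
For large $n$, at least one of the sequences $(\xi_i)$ and $(-\xi_i)$ therefore satisfies (b). □
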